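# No Remembrance of Former Things: Untrackable Mechanisms Are Nearly Stateless

Claude

*Autonomous unpublished manuscript*

## Abstract

Naor and Vexler call a reporting mechanism untrackable if a stream of reports sent by one user looks like a stream shared between two users, however the reports are divided between them. Stateless mechanisms have this property trivially. We ask whether, up to indistinguishability, they are the only ones.

We show that they are, up to a doubly logarithmic loss. For $\gamma$ below an absolute constant, the stream of any $(\gamma,\delta)$-untrackable mechanism is $\big(O(\gamma\log\log\frac1\delta),\,O(\delta^{\Omega(1)})\big)$-indistinguishable from that of a stateless mechanism. The bound depends neither on the number of reports nor on their length. A permanent state mechanism shows that the factor $\log\log\frac1\delta$ is necessary.

It follows that protection against divisions fixed in advance implies protection against divisions chosen adaptively. Our main tool is an $L_p$ analogue of the Kalton–Roberts theorem over arbitrary alphabets, with constant $O(\log p)$.

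## 1 Introduction

The surest way not to be recognized is to have no habits. A mechanism that draws every report independently gives an eavesdropper no way to tell one user from two users with the same private value. But it leaks more about that value with every report. Systems such as RAPPOR [7] therefore keep a state and correlate their reports, and the state can become an identifier. Naor and Vexler [14] introduced *untrackability* to measure this danger.

Suppose that Alice's software sends a daily report, sometimes from home and sometimes from the office. Its designer proves that, for every fixed calendar of home days and office days, her reports could almost as well have come from two different people. How much memory can the software still display? The guarantee only ever cuts the stream in two. Separating a thousand reports takes 999 cuts, and the errors might add up. Moreover, the rare outputs on which the guarantee fails may differ from one calendar to another. An adversary who can influence tomorrow's location after reading today's report might steer towards them.

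We therefore ask: *is every untrackable mechanism indistinguishable from a stateless one, with parameters that do not deteriorate with the number of reports?*

### 1.1 Our Contributions

Our main result, presented in Section 3, is a positive answer.

**Theorem 1.1 (informal).** *For small $\gamma$, a mechanism that is $(\gamma,\delta)$-untrackable for $k$ reports can be simulated on those reports by a stateless mechanism, with multiplicative error $e^{O(\gamma\log\log(1/\delta))}$ and additive error $O(\delta^{\Omega(1)})$.*

In particular, a negligible $\delta$ stays negligible. We obtain three further results.

1. For pure untrackability and all $\gamma\le1$, a single stateless mechanism achieves parameter $O(\gamma\log\log(\gamma/\beta))$ for every additive error $\beta\le\gamma/16$ (Theorem 3.3).
2. This is tight up to a constant factor, even for permanent state mechanisms (Theorem 5.1).
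3. Untrackability implies untrackability against adaptive adversaries, with no dependence on $k$ (Corollary 3.4).

The proofs rest on the following statement, developed in Section 4.

**Theorem 1.2 (informal).** *Suppose that, for every division of its independent inputs into two groups, a function is within $1$ in $L_{2p}$ of a sum of two functions, one of each group. Then it is within $O(\log p)$ in $L_p$ of a sum of functions of single inputs.*

## 2 Preliminaries

### 2.1 Indistinguishability

Reports come from an arbitrary finite set $R$. For a distribution $P$ on $R^k$ and $S\subseteq[k]$, we write $P_S$ for the marginal on $S$, $P^\times$ for the product of the $k$ single-coordinate marginals, and $Pf$ for $\mathbb E_Pf$. A function is *additive* if it has the form $\sum_i\ell_i(x_i)$. We write $\mathrm{TV}$ for statistical distance, $\mathrm{KL}$ for relative entropy, and $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. All implied constants are absolute.

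**Definition 2.1.** We write $P\approx_{\varepsilon,\delta}Q$ if every event $T$ satisfies $P(T)\le e^\varepsilon Q(T)+\delta$ and $Q(T)\le e^\varepsilon P(T)+\delta$.

Appendix A collects the standard facts that we use.

### 2.2 Background

**Tracking.** Naor and Vexler show that $\gamma$-untrackability for two users implies $(n-1)\gamma$-untrackability for $n$ users [14]. Taking one user per report gives a stateless simulation with parameter $(k-1)\gamma$. They do not ask whether the dependence on $k$ is needed.

**Approximate modularity.** Kalton and Roberts [11] proved that a nearly additive set function is uniformly close to an additive one. See [3, 6, 9] for later work. Applied to $\ln P$, their theorem answers our question with parameter $O(\gamma)$ when every report is a single bit and $\delta=0$. It does not cover $\delta>0$, and by Theorem 5.1 the bound $O(\gamma)$ fails for longer reports. We borrow from this literature the dual view through two distributions with equal marginals [3]. Our lower bound adapts the entropy function behind Ribe's example [16].

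**Product tests.** The analysis of the quantum product test by Harrow and Montanaro [8], applied to the vector $\sqrt P$, gives a product distribution within statistical distance $O(\gamma+\sqrt\delta)$. This is the closest earlier result we know that is free of both $k$ and $R$, and we use it. However, its additive error stays of order $\gamma$ even when $\delta=0$. Direct sum tests [5] treat the related case of an identity that holds exactly on most inputs.

**Recombination.** Repeatedly cutting a distribution along random sets is the recombination process of population genetics [15]. Its worst-case mixing time is of order $\log k$ [2, 12], and its entropy decay was studied in [4]. We prove a bound in which $k$ is replaced by the size of the initial log-density.

## 3 Untrackable Mechanisms and Stateless Ones

### 3.1 Definitions

Fix a private value and let $P$ be the distribution of a user's $k$ reports. The mechanism is *$(\gamma,\delta)$-untrackable for $k$ reports* if, for every private value and every $J\subseteq[k]$, we have $P\approx_{\gamma,\delta}P^{(J)}$. Here $P^{(J)}$ is the distribution in which one user supplies the reports in $J$ and an independent user with the same value supplies the rest. This is the definition of [14], in the form used in the proof of their composition theorem. We need only the following consequence.

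**Definition 3.1 (Splittable).** $P$ is *$(\gamma,\delta)$-splittable* if for every $J\subseteq[k]$ there are distributions $P'$ on $R^J$ and $P''$ on $R^{J^c}$ with $P\approx_{\gamma,\delta}P'\times P''$.

A *stateless* mechanism draws its reports independently. As in [14], it may use public information, in particular the time. Giving a stateless mechanism thus amounts to giving a product distribution for each private value. A *permanent state* mechanism draws a state once, and its reports are independent given that state.

### 3.2 Simulation Theorems

**Theorem 3.2 (Stateless simulation).** *There are constants $\gamma_0,C>0$ such that the following holds for all $k$ and $R$. If $P$ is $(\gamma,\delta)$-splittable with $\gamma\le\gamma_0$ and $0<\delta\le1/16$, then there is a product distribution $Q$ with $P\approx_{\varepsilon,\beta}Q$ for*
$$\varepsilon=C\gamma\ln\ln(1/\delta),\qquad\beta=C\delta^{1/250}.$$

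The proof is in Appendix B.1. We have not optimized the constants. Conversely, any $P$ satisfying the conclusion is $(\varepsilon,\beta)$-splittable.

In the pure case we can say more.

**Theorem 3.3 (Pure case).** *If $P$ is $(\gamma,0)$-splittable with $0<\gamma\le1$, then there is one product distribution $Q$ such that, for every $0<\beta\le\gamma/16$,*
$$P\approx_{\varepsilon,\beta}Q\quad\text{with}\quad\varepsilon=O\big(\gamma\ln\ln(\gamma/\beta)\big).$$

The proof is in Appendix B.2.

### 3.3 Adaptive Tracking

Let Alice and Bob hold the same value and independently generate streams $X$ and $Y$ of $k$ reports. At step $i$, knowing all it has seen so far, the adversary names one of them. In the two-user world it receives $X_i$ or $Y_i$ accordingly. In the one-user world it always receives $X_i$. When reports are identically distributed given a permanent state, this is the same as asking the named user for a fresh report.

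Summing over all possible divisions gives an additive error of order $2^k\delta$. Simulation avoids this loss.

**Corollary 3.4.** *Under the assumptions of Theorem 3.2, the views of any adaptive adversary in the two worlds are $\big(O(\gamma\ln\ln\frac1\delta),\,O(\delta^{1/300})\big)$-indistinguishable.*

The proof is in Appendix B.3.

### 3.4 Discussion

The obvious simulator, which draws each report from its marginal, does not achieve these bounds. For odd $k$ and $\gamma\le1/2$, let $P(x)=2^{-k}(1+\gamma\,\mathrm{maj}(x))$ on $\{\pm1\}^k$. This is within a factor $e^{2\gamma}$ of uniform. Each marginal has bias of order $\gamma/\sqrt k$, so as $k$ grows the log-ratio of $P^\times$ to uniform becomes normal with variance of order $\gamma^2$. For small $\beta$, the simulator $P^\times$ therefore needs $\varepsilon$ of order $\gamma\sqrt{\ln(1/\beta)}$.

The example also shows what simulation does not preserve. It concerns the stream of a single user. An aggregator who hears from many users can detect biases that the simulator omits, so accuracy need not transfer.

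## 4 Recombination

This section provides the tool that turns two-part approximations into a $k$-part approximation.

### 4.1 Definitions

**Definition 4.1 (Light).** For $L\ge1$, a distribution $\mu$ is *$L$-light* if $\mathbb E_\mu\ln_+^2(\mu/Q)\le L^2$ for some product distribution $Q$, where $\ln_+=\max\{\ln,0\}$.

Let $J_1,J_2,\ldots$ be independent uniformly random subsets of $[k]$. The first $j$ of them cut $[k]$ into $2^j$ cells, some possibly empty. Let $\mu^{(j)}$ be the product of the marginals of $\mu$ on these cells.

Then $\mu^{(0)}=\mu$, and almost surely $\mu^{(j)}=\mu^\times$ for all large $j$. Moreover, $\mu^{(j)}$ and $\mu^{(j+1)}$ have the same marginal on $J_{j+1}$ and the same marginal on its complement.

### 4.2 Guarantees for Light Distributions

In a light distribution, most pairs of coordinates are very close to independent.

**Lemma 4.2.** *If $\mu$ is an $L$-light distribution on $2n$ coordinates, then*
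$$\frac1n\sum_{a\le n<b}H^2(\mu_{\{a,b\}},\mu_a\times\mu_b)\le10L^{5/4}n^{-1/4}.$$

Consequently only about $\log L$ rounds of recombination matter.

**Lemma 4.3.** *If $\mu$ is $L$-light, then $\sum_{j\ge0}\mathbb E\sqrt{\mathrm{TV}(\mu^{(j)},\mu^{(j+1)})}=O(1+\ln L)$.*

**Theorem 4.4.** *Let $Q$ be a product distribution and let $p\ge2$. Suppose that for every $J$ there are functions $f_J$ of $x_J$ and $f'_J$ of $x_{J^c}$ with $\|f-f_J-f'_J\|_{L_{2p}(Q)}\le1$. Then $\|f-\ell\|_{L_p(Q)}=O(\ln p)$ for some additive $\ell$.*

The proofs are in Appendix C, which does not depend on Appendix B.

## 5 The Entropy Mechanism

We now exhibit a mechanism for which the doubly logarithmic loss occurs. Let $R=\mathbb Z_k$, and let $h(x)$ be the entropy, in nats, of the empirical distribution of the symbols of $x$. Define
$$P(x)\propto e^{-\gamma h(x)/2},\qquad x\in R^k.$$
This user has a slight preference for repeating reports. Cutting a stream in two changes its average entropy by at most one bit, whereas cutting it into single reports can change it by $\log_2k$ bits.

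**Theorem 5.1.** *For $k\ge2$ and $0<\gamma\le1$, the distribution $P$ is the stream of a permanent state mechanism that is $(\gamma,0)$-untrackable for $k$ reports. If $P\approx_{\varepsilon,\beta}Q$ for a product distribution $Q$ and $\beta\le\gamma k^{-k-1}/8$, then*
$$\varepsilon\ge\frac\gamma4\Big(\ln k-\frac12\Big).$$

The proof is in Appendix D. The largest admissible $k$ gives $\varepsilon\ge(\frac14-o(1))\gamma\ln\ln(\gamma/\beta)$ as $\gamma/\beta\to\infty$, matching Theorem 3.3. The mechanism is $(\gamma,\delta)$-untrackable for every $\delta$. So for fixed $\gamma$ and $\delta\to0$, the order of $\varepsilon$ in Theorem 3.2 is also optimal for any additive error $\delta^{\Omega(1)}$.

## 6 Conclusions and Open Problems

A user who can pass for two users can also pass for a user with no memory, and the price is a factor of order $\log\log(1/\delta)$.

Three questions remain.

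1. Can the additive error in Theorem 3.2 be made $O(\delta)$?
2. Does that theorem have an analogue for large $\gamma$? Our proof starts from the product test, which needs $\gamma$ to be small.
3. Our simulators are obtained by duality. Does an efficient mechanism that is untrackable against efficient adversaries have an efficient stateless simulator?

## A Standard Tools

We use freely that $\mathrm{TV}^2\le H^2\le\min\{2\mathrm{TV},\mathrm{KL}\}$. The quantity $H^2$ is jointly convex, does not increase under taking marginals, and is subadditive over products. For a product $Q$,
$$\mathrm{KL}(\mu\|Q)=\mathrm{KL}(\mu\|\mu^\times)+\sum_i\mathrm{KL}(\mu_i\|Q_i).\tag{A.1}$$

**Fact A.1.** *Indistinguishability survives randomized post-processing. Furthermore:*

1. *A chain of $m$ relations $\approx_{\varepsilon,\delta}$ gives $\approx_{m\varepsilon,\,me^{m\varepsilon}\delta}$.*
2. *The relation $\approx_{\varepsilon+\varepsilon',\delta}$ implies $\approx_{\varepsilon,\delta+\varepsilon'}$.*
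3. *If $P\approx_{\varepsilon,\delta}Q$ with $0<\varepsilon\le1$, then $P(|\ln(P/Q)|>2\varepsilon)\le4\delta/\varepsilon$.*

*Proof.* Item 1 follows by substitution, and item 2 from $P(T)\le e^{-\varepsilon'}P(T)+\varepsilon'$. For item 3, the event $T=\{P>e^{2\varepsilon}Q\}$ has $P(T)\le e^{-\varepsilon}P(T)+\delta$, so $P(T)\le2\delta/\varepsilon$. Likewise $T'=\{Q>e^{2\varepsilon}P\}$ has $P(T')\le Q(T')\le2\delta/\varepsilon$. ∎

**Fact A.2 (Product test).** *For every $P$ there is a product $Q$ with $H^2(P,Q)\le200\,\mathbb E_JH^2(P,P_J\times P_{J^c})$, where $J$ is uniformly random.*

*Proof.* By [8, Theorem 1 and Lemma 2], if the largest squared overlap of a unit tensor with a unit product tensor is $1-\eta$, then its reduced states satisfy $\mathbb E_J\operatorname{tr}\rho_J^2\le1-11\eta/512$. For the tensor $\sqrt P$,
$$\operatorname{tr}\rho_J^2\ge\big\langle\sqrt P,\sqrt{P_J\times P_{J^c}}\big\rangle^4\ge1-2H^2(P,P_J\times P_{J^c}).$$
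Taking absolute values in the best product tensor gives $\sqrt Q$ with $H^2(P,Q)\le2\eta$. ∎

**Fact A.3.** *Let $1<q\le2$, let $Q$ be a product, and let $B$ range over the cells of a partition of $[k]$. For every $\mu$ supported within the support of $Q$,*
$$\sum_B\big(\mathbb E_Q(\mu_B/Q_B)^q-1\big)\le\mathbb E_Q(\mu/Q)^q-1.$$

*Proof.* For a nonnegative function $Z$ of two independent variables, [13, Corollary 3] gives $\mathbb EZ^q-(\mathbb EZ)^q\le\sum_{i=1,2}\mathbb E[Z^q-(\mathbb E_iZ)^q]$, where $\mathbb E_i$ averages over variable $i$. With $Z=\mu/Q$ this rearranges to the case of two cells. Induct. ∎

The last tool is a stopping argument in the style of Hoffmann-Jørgensen [10]. A *marking* decides for each interval $I\subseteq[N]$, from $x_I$ alone, whether $I$ is marked. Let $r(x)$ be the largest number of disjoint marked intervals.

**Lemma A.4 (Restarting).** *Some set of $r(x)$ positions, determined by the marked intervals, meets all of them. Let $M$ be a distribution with $M(r\ge1)\le\theta$.*

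1. *If $M$ is a product, then $M(r\ge j)\le\theta^j$.*
2. *If $\theta\le1/6$ and $M\approx_{1,\delta}M_{\le b}\times M_{>b}$ for all $b$, then $M(r\ge j)\le(3\theta)^j+2N\delta$.*

*Proof.* Let $b$ be the least right endpoint of a marked interval. Every marked interval contains $b$ or lies to its right. Hence $r=1+r_{>b}$, where $r_{>b}$ counts within $(b,N]$. Choosing $b$ and recursing gives the set.

The event that the least endpoint equals $b$ depends only on $x_{\le b}$. The count $r_{>b}\le r$ depends only on $x_{>b}$. Summing over $b$ gives $M(r\ge j)\le\theta M(r\ge j-1)$ in case 1, and $M(r\ge j)\le3\theta M(r\ge j-1)+N\delta$ in case 2. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 3.2

If $P\approx_{\gamma,\delta}P'\times P''$, then $P'\approx_{\gamma,\delta}P_J$ and $P''\approx_{\gamma,\delta}P_{J^c}$. By Fact A.1(1), after multiplying $\gamma$ and $\delta$ by constants we may assume
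$$P_{S\cup S'}\approx_{\gamma,\delta}P_S\times P_{S'}\quad\text{for all disjoint }S,S'.\tag{B.1}$$

We first find a crude product approximation to $P$. We then repair the log-ratio on the rare streams where (B.1) gives no control, apply Theorem 4.4, and exponentiate.

Fix $\alpha=1/1000$. The crude approximation starts at the level of blocks.

**Lemma B.1.** *Suppose that (B.1) holds, $\gamma$ is at most a small enough constant, $N$ is at least a large enough constant, and $0<\delta\le\gamma N^{-7}$. Partition $[k]$ into $N$ blocks, and let $\Pi$ be the product of the block marginals of $P$. Then $|\ln(P/\Pi)|\le\alpha\ln N$ on a set of probability at least $1-N^{-3}$ under both $P$ and $\Pi$.*

*Proof.* Treat the blocks as coordinates.

*Statistical distance.* By Facts A.1(2) and A.2, there is a product $U$ with $\mathrm{TV}(P,U)\le\tau:=30\sqrt\gamma$. With the convention $0/0=0$, put
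$$\varphi_b=\frac{P_b-U_b}{P_b+U_b},\qquad Y_b=\varphi_b-U_b\varphi_b,\qquad V=\sum_b\sum_z\frac{(P_b(z)-U_b(z))^2}{P_b(z)+U_b(z)}.$$
Then $|Y_b|\le2$ and $H^2(\Pi,U)\le V$. The sum $Y=\sum_bY_b$ satisfies $\mathbb E_PY=V$, $\mathbb E_UY=0$ and $\mathbb E_UY^2\le V$.

Suppose $V>0$. Set $\lambda=\sqrt{V/\tau}$, and mark $I$ if $|\sum_{b\in I}Y_b|>2\lambda$. Kolmogorov's maximal inequality gives $U(r\ge1)\le\tau$, so $P(r\ge1)\le2\tau$. Since $r\le N$, Lemma A.4 shows that $r$ has expectation $O(\tau)$ under both distributions.

Removing $r$ positions leaves at most $r+1$ unmarked intervals, so $|Y|\le2\lambda+(2\lambda+2)r$. Comparing $Y$ with its truncation to $[-2\lambda,2\lambda]$ yields
$$V=\mathbb E_PY-\mathbb E_UY\le4\lambda\tau+(2\lambda+2)O(\tau)=O(\sqrt{V\tau}+\tau).$$
Thus $V=O(\tau)$, and $\mathrm{TV}(P,\Pi)=O(\gamma^{1/4})$.

*The tail under $P$.* On the support of $\Pi$ let $F(I)=\ln(P_I/\Pi_I)$. This vanishes on single blocks. Call $x$ *regular* if $|F(I\cup I')-F(I)-F(I')|\le2\gamma$ for all adjacent intervals $I,I'$. By Fact A.1(3), irregular streams have $P$-probability at most $4N^3\delta/\gamma\le4N^{-4}$.

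Put $\kappa=\alpha/9$, and now mark $I$ if $|F(I)|>\kappa$. Let $T$ be the event that some prefix has $F>\kappa/3$. Splitting by the first such prefix gives $P(T)\ge e^{\kappa/3}\Pi(T)$. Hence $P(T)=O(\mathrm{TV}(P,\Pi))$. The event that some prefix has $F<-\kappa/3$ is bounded in the same way.

A regular stream outside both events has no marked interval, provided $\gamma\le\kappa/6$. So $P(r\ge1)\le1/9$, and Lemma A.4 gives $P(r>4\ln N)\le3N^{-4}$.

Every prefix splits into at most $r$ single blocks and $r+1$ unmarked intervals. For a regular stream, every prefix therefore has
$$|F|\le\kappa(r+1)+4\gamma r\le\kappa(2r+1).$$
It follows that the event $E$ that some prefix has $|F|>\alpha\ln N$ satisfies $P(E)\le7N^{-4}$.

*The tail under $\Pi$.* Let $E_b$ be the part of $E$ on which the first such prefix is $[b]$. On $E_b$ we have $\Pi_{\le b}\le N^\alpha P_{<b}\times P_b$. By (B.1), $\Pi(E_b)\le N^\alpha(2P(E_b)+\delta)$. Summing over $b$ gives $\Pi(E)\le N^{-3}$. ∎

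We turn to the theorem. Let $n=\lfloor\delta^{-1/8}\rfloor$. We may assume that $n$ exceeds any given constant, since otherwise a large $C$ makes $\beta\ge1$. Replace $\gamma$ by $\max\{\gamma,n^{-1/20}\}$; we account for this at the end. Lemma B.1 now applies with $N=n$ and with $N=2n$.

**Step 1: a crude product approximation.** Take any partition into $N=2n$ blocks $B_1,\ldots,B_{2n}$. Conditioning $P$ on the set in Lemma B.1 moves it by at most $N^{-3}$ in statistical distance. The conditioned distribution is $(\ln N)$-light, with the blocks as coordinates. By Lemma 4.2 and the triangle inequality for $H$, uniformly over partitions,
$$\frac1n\sum_{a\le n<b}H^2(P_{B_a\cup B_b},P_{B_a}\times P_{B_b})=O\big(n^{-1/4}\ln^{5/4}n\big)=o(n^{-1/5}).$$

Now assign the coordinates to blocks independently and uniformly. All $n^2$ terms have the same expectation. So the sum of the $n$ terms with $b=n+a$ has expectation $o(n^{-1/5})$.

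Given the sets $K_a=B_a\cup B_{n+a}$, each $B_a$ is a uniformly random subset of $K_a$. Fix a choice of $K_1,\ldots,K_n$ that is no worse than average, and apply Fact A.2 inside each $K_a$. This gives a distribution $Q$, a product over all $k$ coordinates, with
$$\sum_aH^2(P_{K_a},Q_{K_a})\le n^{-1/5}.\tag{B.2}$$

Let $\Pi=\prod_aP_{K_a}$. Then $\mathrm{TV}(\Pi,Q)\le n^{-1/10}$. Hence $\Pi/Q\in[1/2,2]$ outside a set of probability $O(n^{-1/10})$ under both $\Pi$ and $Q$. Intersecting with the set given by Lemma B.1 for the blocks $K_a$, we get a set $G_0$ in the support of $Q$ such that
$$|\ln(P/Q)|\le2\alpha\ln n\ \text{ on }G_0,\qquad P(G_0^c),\,Q(G_0^c)\le n^{-1/11}.$$
In particular,
$$P\approx_{2\alpha\ln n,\ n^{-1/11}}Q.\tag{B.3}$$

**Step 2: repairing the log-ratio.** Work on the support of $Q$. For $S\subseteq[k]$ and an interval $I\subseteq[n]$, let $F_S(I)$ be the log-ratio of the marginals of $P$ and $Q$ on $S\cap\bigcup_{a\in I}K_a$. Call $I$ *$S$-marked* if one of the following holds:

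- $F_S(I)=-\infty$;
- $I$ is a single block and $|F_S(I)|>\gamma$;
- $I$ splits into two intervals $I',I''$ with $|F_S(I)-F_S(I')-F_S(I'')|>2\gamma$.

Put $\theta=n^{-1/12}$. We claim that an $S$-marked interval exists with $Q$-probability at most $\theta$.

For the second condition, $|\ln(s/t)|>\gamma$ implies $(\sqrt s-\sqrt t)^2\ge t\gamma^2/9$. So (B.2) bounds its probability by $9n^{-1/5}/\gamma^2\le9n^{-1/10}$. The first condition has $P$-probability zero. In the third, the factors of $Q$ cancel, and Fact A.1(3) bounds its $P$-probability by $4n^{-4}$. Transferring these two bounds by (B.3) proves the claim.

Let $D_S$ be the set from Lemma A.4 that meets all $S$-marked intervals. For $D_S\subseteq D\subseteq[n]$, let $f_S^D$ be the sum of $F_S(I)$ over the maximal intervals $I$ of $[n]\setminus D$. All intervals disjoint from $D$ are unmarked. Hence $f_S^D$ is finite, and adding one block to $D$ changes it by at most $2\gamma+2\gamma+\gamma=5\gamma$.

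Define $f_S=f_S^{D_S}$, a function of $x_S$ alone, and put $f=f_{[k]}$. Note that $f=\ln(P/Q)$ whenever $D_{[k]}$ is empty.

**Step 3: an additive approximation.** Fix $J$. Mark $I$ if $F_{[k]}(I)=-\infty$ or $|F_{[k]}(I)-F_J(I)-F_{J^c}(I)|>2\gamma$. By Fact A.1(3) and (B.3), such an interval exists with $Q$-probability at most $\theta$. Let $D'$ be the corresponding set from Lemma A.4, and let $D=D_{[k]}\cup D_J\cup D_{J^c}\cup D'$. Passing to $D$ in all three functions gives
$$|f-f_J-f_{J^c}|\le15\gamma|D|+2\gamma(|D|+1).$$

Take $p=\ln(1/\theta)$. By Lemma A.4(1), the size $r$ of each of the four sets satisfies
$$\mathbb E_Qr^{2p}\le\sum_{j\ge1}(j^2e^{-j})^p\le\sum_{j\ge1}j^2e^{-j}\le2.$$
Thus $\|f-f_J-f_{J^c}\|_{L_{2p}(Q)}=O(\gamma)$ for every $J$. Theorem 4.4 and Markov's inequality give an additive $\ell$ and a number $\Delta=O(\gamma\ln\ln n)$ with $Q(|f-\ell|>\Delta)\le e^{-p}=\theta$.

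Let $G$ be the part of $G_0$ where $D_{[k]}$ is empty and $|f-\ell|\le\Delta$. Then $Q(G^c)\le3\theta$. Since $\Delta\le\alpha\ln n$ for large $n$, on $G$ we have
$$|\ln(P/Q)-\ell|\le\Delta,\qquad|\ell|\le t:=3\alpha\ln n.$$

**Step 4: exponentiating.** We must keep $e^\ell Q$ from putting much mass outside $G$. For independent $X,Y\sim Q$, the differences $\ell_i(X_i)-\ell_i(Y_i)$ are independent and symmetric. By Lévy's maximal inequality, some prefix sum exceeds $2t$ in absolute value with probability at most
$$2\Pr\big[|\ell(X)-\ell(Y)|>2t\big]\le12\theta.$$
Fix $y\in G$ for which this probability, given $Y=y$, is at most $24\theta$.

Mark an interval $I\subseteq[k]$ if $|\sum_{i\in I}(\ell_i(x_i)-\ell_i(y_i))|>4t$. By Lemma A.4, $Q(r\ge j)\le(24\theta)^j$. Let $E$ be the set of streams with no marked singleton. It is a product set, $Q(E^c)\le24\theta$, and on $E$ we have $|\ell|\le t+4t(2r+1)$.

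Hence the product measure $W=1_Ee^\ell Q$ satisfies
$$W(G^c)\le e^{5t}\Big(3\theta+\sum_{j\ge1}(24\theta e^{8t})^j\Big)=O(n^{39\alpha-1/12})\le\eta:=n^{-1/25}.$$
By (B.3), also $P((G\cap E)^c)\le27\theta n^{2\alpha}+n^{-1/11}\le\eta$.

On $G\cap E$ we have $|\ln(P/W)|\le\Delta$. So the total mass $Z$ of $W$ satisfies $|\ln Z|\le\Delta+2\eta$, and
$$P\approx_{2\Delta+2\eta,\ 2n^\alpha\eta}W/Z.$$

Finally, the initial increase of $\gamma$ contributed $O(n^{-1/20}\ln\ln n)$ to $\Delta$. Use Fact A.1(2) to move this contribution and the term $2\eta$ into the additive error. That error becomes $O(n^{-0.039})=O(\delta^{1/250})$, and $W/Z$ is the required product distribution. ∎

### B.2 Proof of Theorem 3.3

The support of $P$ factors across every $J$, so it is a product set. We work on this set. There $f=\gamma^{-1}\ln P$ is, for every $J$, uniformly within $1$ of a function of $x_J$ plus a function of $x_{J^c}$. Hence $|\mu^{(j)}f-\mu^{(j+1)}f|\le2\,\mathrm{TV}(\mu^{(j)},\mu^{(j+1)})$, and Lemma 4.3 gives
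$$|\mu f-\mu^\times f|=O(1+\ln L)\quad\text{for every $L$-light }\mu.\tag{B.4}$$

**Mixing two products.** For product distributions $\pi,\pi'$, put $\pi_\lambda=((1-\lambda)\pi+\lambda\pi')^\times$ and
$$d(\lambda)=\pi_\lambda f-(1-\lambda)\pi f-\lambda\pi'f.$$
Exchange a uniformly random set of coordinates between independent samples of $\pi_s$ and $\pi_t$. Each resulting stream has distribution $\pi_{(s+t)/2}$, and the sum of the two values of $f$ changes by at most $4$. Thus $|d(s)+d(t)-2d(\frac{s+t}2)|\le4$.

Let $\lambda$ maximize $|d|$. By symmetry we may assume $\lambda\le1/2$. Since $d(0)=0$, we get $2|d(\lambda)|\le|d(2\lambda)|+4$. Therefore $|d|\le4$.

**Arbitrary distributions.** Let $Q$ be a product with full support, and let $\mu$ be any distribution. Let $s(x)$ be the least integer $s\ge0$ with $\mu(x)\le\exp(2^s)Q(x)$. We claim that, for an absolute constant $C_0$,
$$|\mu f-\mu^\times f|\le C_0(1+\mathbb E_\mu s).\tag{B.5}$$

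Put $w_j=\mu(s=j)$, and ignore levels of weight zero. The conditional distribution $\mu_{s=j}$ is $L_j$-light for $L_j=2^j+\ln(1/w_j)\le2^j/w_j$. Comparison with the weights $2^{-j-1}$ gives $\sum_jw_j\ln(1/w_j)\le1+\mathbb E_\mu s$. By (B.4), $\mu f$ is therefore within $O(1+\mathbb E_\mu s)$ of $\sum_jw_j\mu_{s=j}^\times f$.

Now merge $\mu_{s=j}^\times$ with $\mu_{s>j}^\times$ into $\mu_{s\ge j}^\times$, from the top level down. Since $|d|\le4$, the total error is at most $4\sum_j\mu(s\ge j)=4(1+\mathbb E_\mu s)$. This proves (B.5).

**Choosing the simulator.** Put $K=2C_0$. Let $\psi$ be the odd function with $\psi(t)=\exp(2^{t/K})-e$ for $t\ge0$, and let $\Psi(t)=\int_0^t\psi$. Choose an additive $\ell$ minimizing $\mathbb E_P\Psi(f-\ell)$; the minimum exists because $\Psi(t)\to\infty$ as $|t|\to\infty$. Set
$$g=f-\ell,\qquad Z=\mathbb E_Pe^{-\gamma g},\qquad Q=e^{\gamma\ell}/Z,\qquad M=\mathbb E_P\exp(2^{|g|/K}).$$
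Then $Q$ is a product distribution. We show that $M=O(1)$.

By minimality, $\psi(g)$ is orthogonal under $P$ to all additive functions, including constants. Its positive and negative parts $\psi(g)_\pm$ therefore have a common mean $w$, and $M=2w+e$. We may assume $w\ge e$. The two distributions $\mu_\pm=\psi(g)_\pm P/w$ have the same single-coordinate marginals.

Since $t\le2^{t/K}+O(1)$, we have $Z=O(M)=O(w)$. Therefore
$$\mu_\pm/Q=Ze^{\gamma g}\psi(g)_\pm/w\le\exp\big(2\cdot2^{|g|/K}+O(1)\big).$$
So $s\le|g|/K+O(1)$ for both distributions. As $\mu_+^\times=\mu_-^\times$ and $\mu_+\ell=\mu_-\ell$, inequality (B.5) gives
$$\Sigma:=\mu_+|g|+\mu_-|g|=\mu_+f-\mu_-f\le\Sigma/2+O(1).$$
Hence $\Sigma\le C_1$ for a constant $C_1$. By Markov's inequality, $\mu_++\mu_-$ gives mass at least $1$ to $\{|g|\le C_1\}$. That mass is at most $\psi(C_1)/w$. Thus $w=O(1)$ and $M=O(1)$.

**The error.** Let $\Lambda=\ln(P/Q)=\gamma g+\ln Z$. Jensen's inequality gives $|\ln Z|\le\gamma\ln\mathbb E_Pe^{|g|}=O(\gamma)$. For $\varepsilon=\gamma t$ and any event $T$, both $P(T)-e^\varepsilon Q(T)$ and $Q(T)-e^\varepsilon P(T)$ are at most
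$$\mathbb E_P\big[|\Lambda|e^{|\Lambda|};\,|\Lambda|>\varepsilon\big]\le O(\gamma)\,\mathbb E_P\big[e^{2|g|};\,|g|>t-O(1)\big]\le O(\gamma)\exp\big(-2^{(t-O(1))/K}\big).$$
The last step uses $M=O(1)$. The right side is at most $\beta$ for some $t=O(\ln\ln(\gamma/\beta))$. ∎

### B.3 Proof of Corollary 3.4

Take $Q,\varepsilon,\beta$ from Theorem 3.2. In the two-user world, replace first $X$ and then $Y$ by an independent sample of $Q$. Given the past, the $i$-th observed report now has distribution $Q_i$, whoever is named. So the observed stream has distribution $Q$, independently of the adversary's coins. Replacing it by a sample of $P$ gives the one-user world.

By Fact A.1, the two views are $(3\varepsilon,3e^{3\varepsilon}\beta)$-indistinguishable. Since $e^{3\varepsilon}=\ln^{O(1)}(1/\delta)$, the claim follows. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 4.2

Let $Q$ witness that $\mu$ is $L$-light. The function $t\ln_+^2t$ is convex, so the same bound holds for every marginal of $\mu$ against the corresponding marginal of $Q$.

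Let $A=[n]$. For $b>n$, let $I_b$ be the mutual information under $\mu$ between $x_b$ and $x_A$. By the chain rule and (A.1),
$$\sum_{b>n}I_b\le\mathrm{KL}(\mu\|\mu^\times)\le\mathrm{KL}(\mu\|Q)\le L.\tag{C.1}$$

Fix $b>n$ and a value $z$ of $x_b$. Let $\nu$ be the distribution of $x_A$ given $x_b=z$, and let $\tau=\mathrm{TV}(\nu,\mu_A)$. In the spirit of [1], we separate the common part of the two distributions:
$$\nu=(1-\tau)\omega+\tau\nu',\qquad\mu_A=(1-\tau)\omega+\tau\mu',$$
where $\omega,\nu',\mu'$ are distributions. Convexity of $H^2$, the triangle inequality through $Q_a$, and (A.1) give
$$\sum_{a\in A}H^2(\nu_a,\mu_a)\le\tau\sum_{a\in A}H^2(\nu'_a,\mu'_a)\le2\tau\big(\mathrm{KL}(\nu'\|Q_A)+\mathrm{KL}(\mu'\|Q_A)\big).$$

Put $L_z^2=\mathbb E_\nu\ln_+^2(\nu/Q_A)$. Since $\tau\nu'\le\nu$, the Cauchy–Schwarz inequality gives
$$\tau\,\mathrm{KL}(\nu'\|Q_A)\le\tau\ln\frac1\tau+\sum_{x_A}\tau\nu'\ln_+\frac{\nu}{Q_A}\le\sqrt\tau\,(1+L_z).$$
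Likewise $\tau\,\mathrm{KL}(\mu'\|Q_A)\le\sqrt\tau\,(1+L)$.

We now average over $z\sim\mu_b$. We have $\nu/Q_A=(\mu_{A\cup\{b\}}/Q_{A\cup\{b\}})\cdot(Q_b/\mu_b)$. Since $\ln_+^2t\le t$, we also have $\mathbb E_{\mu_b}\ln_+^2(Q_b/\mu_b)\le1$. Hence $(\mathbb EL_z^2)^{1/2}\le L+1$. Moreover $\mathbb E\tau\le\sqrt{I_b}$. By Cauchy–Schwarz again,
$$\sum_{a\in A}H^2(\mu_{\{a,b\}},\mu_a\times\mu_b)=\mathbb E_z\sum_{a\in A}H^2(\nu_a,\mu_a)\le2(2L+3)I_b^{1/4}\le10L\,I_b^{1/4}.$$
Average over $b$, using (C.1) and the concavity of $t^{1/4}$. ∎

### C.2 Proof of Lemma 4.3

Put $n=2^j$. The $2n$ cells at level $j+1$ arise by assigning coordinates independently and uniformly. So the expectation of $H^2(\mu_{B\cup B'},\mu_B\times\mu_{B'})$ is the same number $m$ for all pairs of distinct cells $B,B'$.

Lemma 4.2, with the cells as coordinates, gives $nm\le10L^{5/4}n^{-1/4}$. Subadditivity over the $n$ cells at level $j$ gives $\mathbb EH^2(\mu^{(j)},\mu^{(j+1)})\le nm$. Therefore
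$$\mathbb E\sqrt{\mathrm{TV}(\mu^{(j)},\mu^{(j+1)})}\le\min\big\{1,\ 2(L^52^{-j})^{1/16}\big\}.$$
The sum over $j$ is at most $5\log_2L+O(1)$. ∎

### C.3 Proof of Theorem 4.4

All norms are taken under $Q$. Let $q=p/(p-1)$. By duality, the $L_p$ distance from $f$ to the additive functions equals $\mathbb E_Q[\varphi f]$, for some $\varphi$ with $\|\varphi\|_q\le1$ that is orthogonal to all additive functions.

Put $w=\mathbb E_Q\varphi_+=\mathbb E_Q\varphi_-\le1/2$ and $\mu_\pm=(1+\varphi_\pm)Q/(1+w)$. These distributions have equal single-coordinate marginals, and their densities have $L_q$ norm at most $2$. Also $\mathbb E_Q[\varphi f]=(1+w)(\mu_+f-\mu_-f)$. It therefore suffices to prove
$$|\mu f-\mu^\times f|=O(\ln p)\quad\text{whenever }\|\mu/Q\|_q\le2.$$

Such a $\mu$ is $2p$-light, because $\ln_+^2t\le(p-1)^2t^{q-1}$ and $\mathbb E_Q(\mu/Q)^q\le4$. By Fact A.3, at every level $j$,
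$$\mathbb E_Q(\mu^{(j)}/Q)^q=\prod_B\mathbb E_Q(\mu_B/Q_B)^q\le e^3.$$

Let $d_j=(\mu^{(j)}-\mu^{(j+1)})/Q$ and $J=J_{j+1}$. Then $d_j$ is orthogonal to both $f_J$ and $f'_J$. Since $1-\frac1{2p}=\frac12+\frac1{2q}$, Hölder's inequality gives
$$|\mathbb E_Q[d_jf]|\le\|f-f_J-f'_J\|_{2p}\,\|d_j\|_1^{1/2}\,\|d_j\|_q^{1/2}\le9\sqrt{\mathrm{TV}(\mu^{(j)},\mu^{(j+1)})}.$$
Almost surely $\mu f-\mu^\times f=\sum_j\mathbb E_Q[d_jf]$. Take expectations over the sets $J_j$ and apply Lemma 4.3. ∎

## D Analysis of the Entropy Mechanism

We prove the three claims of Theorem 5.1 in turn.

**Permanent state.** Let $n_a$ count the occurrences of the symbol $a$ in $x$, and put $c=\gamma/(2k)$. Then $P(x)\propto\prod_ae^{cn_a\ln n_a}$.

There is a real random variable $\xi$ with $\mathbb Ee^{s\xi}=e^{cs\ln s}$ for all $s\ge0$, namely the negative of a totally skewed $1$-stable variable [17, Proposition 1.2.12]. Take independent copies $\xi_a$ for $a\in R$, and put $S=\sum_ae^{\xi_a}$ and $\sigma(a)=e^{\xi_a}/S$. Then
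$$P(x)\propto\mathbb E\prod_ie^{\xi_{x_i}}=\mathbb E\Big[S^k\prod_i\sigma(x_i)\Big].$$
The mechanism draws its state $\sigma$ from this law reweighted by $S^k$, and then reports independent samples from $\sigma$. In particular, the two-user distribution $P^{(J)}$ equals $P_J\times P_{J^c}$.

**Untrackability.** Let $J$ be a nonempty proper subset of $[k]$. The quantity
$$h(x)-\tfrac{|J|}kh(x_J)-\tfrac{|J^c|}kh(x_{J^c})$$
is the mutual information between $x_i$ and the indicator of $i\in J$, for a uniform index $i$. It therefore lies in $[0,\ln2]$. Hence for all $x,y$,
$$e^{-\gamma}\le\frac{P(x)P(y)}{P(x_J,y_{J^c})\,P(y_J,x_{J^c})}\le e^\gamma.$$
Clearing the denominator and summing over $y$ gives $P\approx_{\gamma,0}P_J\times P_{J^c}$.

**Distance from stateless mechanisms.** Consider the $k$ constant streams and the $k$ cyclic shifts of $(1,\ldots,k)$. Each shift has the same probability $m$. Each constant stream has probability $k^{\gamma/2}m$, which is the largest value of $P$. Thus $m\ge k^{-k-1}$.

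In both families, every symbol appears exactly once in every position. So the product of the values of $Q$ over the two families is the same. Some constant stream $x$ and some shift $y$ must then satisfy $Q(x)\le Q(y)$. It follows that
$$k^{\gamma/2}m\le e^\varepsilon Q(x)+\beta\le e^\varepsilon Q(y)+\beta\le e^{2\varepsilon}(m+2\beta)\le e^{2\varepsilon+\gamma/4}m.$$
Taking logarithms gives $\varepsilon\ge\frac\gamma4(\ln k-\frac12)$. ∎
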